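# Sharp Error Bounds for Convex Recovery with a Proximal Denoiser of Fixed Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $g+h$, where the convex data-fidelity term $g$ is known and the convex $G_0$-Lipschitz regularizer $h$ is available only through the denoiser $\mathsf{prox}_{h/\tau}$ for one fixed $\tau$. The guarantee of Sun, Liu, and Kamilov for block coordinate regularization by denoising (BC-RED) contains an error floor $G_0^2/(2\tau)$. We determine the smallest dimension-free worst-case error that any randomized method can achieve with $t$ denoiser calls, starting within distance $R_0$ of a minimizer. Up to absolute constants, it is
$$\min\Big\{\frac{\tau R_0^2}{t^2},\frac{G_0R_0}{\sqrt t}\Big\}+\frac{G_0R_0}{t}+\min\Big\{\frac{G_0^2}{\tau t^2},\,G_0R_0\Big\}.$$
For $\tau\le\sqrt t\,G_0/R_0$ we obtain its exact value, which is attained by a deterministic single-loop method. The lower bounds already hold for noiseless inpainting.

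## I. Introduction

Recovering a vector $x\in\mathbb R^n$ from incomplete measurements requires a prior, and in imaging the prior is often supplied as a denoiser $\mathsf D$. A learned denoiser is typically trained for one noise level, so the reconstruction algorithm cannot adjust its strength. This paper asks how much that restriction costs.

Plug-and-play priors [2] and regularization by denoising (RED) [3] are two standard ways of using a denoiser. Sun, Liu, and Kamilov [1] introduced BC-RED and connected it to proximal optimization. For $\mathsf D=\mathsf{prox}_{h/\tau}$, their Theorem 2 bounds the error in $f=g+h$ after $t$ updates, with $b$ blocks and step-size $\gamma$, by
$$\frac{2b}{\gamma t}R_0^2+\frac{G_0^2}{2\tau}.\tag{1}$$
To make the second term vanish they take $\tau=\sqrt t$, which requires a different denoiser for each accuracy.

In this work we keep the denoiser fixed and determine how far (1) can be improved. We assume that $h$ is convex and Lipschitz, allow arbitrary dimension and unlimited access to the convex function $g$, and count denoiser calls. We present two results. The first is a splitting method whose error is at most
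$$\frac{G_0R_0}{2t}+\frac{\max\{\tau R_0^2,\;G_0^2/\tau\}}{t^2}.$$
The second is a lower bound for all randomized methods. It equals the precise guarantee of our method whenever $\tau\le\sqrt t\,G_0/R_0$, and it gives the correct order for every $\tau$.

Thus the floor in (1) can be divided by $t^2$, and this is optimal in order whenever the result is below the trivial error $G_0R_0$. Moreover, any single denoiser with $1/t\ll\tau R_0/G_0\ll t$ is asymptotically as good as an arbitrary finite bank of strengths, including the leading constant.

## II. Background

We consider the problem
$$f^*=\min_{x\in\mathbb R^n}f(x),\qquad f=g+h,$$
which is maximum a posteriori (MAP) estimation when $g$ and $h$ are the negative log-likelihood and log-prior. The denoiser is
$$\mathsf D(y)=\mathsf{prox}_{h/\tau}(y)=\arg\min_x\Big\{h(x)+\frac\tau2\|x-y\|^2\Big\}.$$
Small $\tau$ means strong denoising. For differentiable $g$, RED and BC-RED seek a zero of $\mathsf G(x)=\nabla g(x)+\tau(x-\mathsf D(x))$. Their error floor is real, and its sharp constant is $1/4$.

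**Proposition 1.** *If $g$ is convex and differentiable and $h$ is convex and $G_0$-Lipschitz, then every zero $x$ of $\mathsf G$ satisfies $f(x)-\inf f\le G_0^2/(4\tau)$. Equality can occur.*

Accelerated smoothing [4] and its coordinate version [5] reach the rate $O(1/t)$, but they let $\tau$ grow with $t$. Douglas–Rachford splitting and ADMM accept a fixed $\tau$, and their ergodic analysis gives an error $O((\tau R_0^2+G_0^2/\tau)/t)$ [6], [7].

One can also write $h(x)=\max_p\{h_\tau(x+p/\tau)-\|p\|^2/(2\tau)\}$, where $h_\tau$ is the Moreau envelope. After regularization, nested minimax methods [8], [9] apply to this form. The order of our upper bound is therefore within their reach up to logarithms, but they do not give the exact error.

The closest lower bounds are due to Woodworth and Srebro [10] and to Jang, Das Gupta, and Ryu [11]. The former prove the order $1/t$ for sums of unknown Lipschitz functions with adjustable proximal oracles. The latter prove the exact optimality of Güler's accelerated proximal point method [12], which concerns $g=0$ without a Lipschitz bound. To our knowledge, neither the lower bound $G_0^2/(\tau t^2)$ nor the exact joint dependence on $\tau$ and $t$ was known.

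## III. Dilated Splitting

Let $\theta_0=0$ and $\theta_k=\big(1+\sqrt{1+4\theta_{k-1}^2}\big)/2$ be Nesterov's sequence. For a parameter $\alpha>0$, define
$$w_k=\min\{\theta_k,\alpha\}\quad(0\le k\le t),\qquad w_{t+1}=\alpha,\qquad N_t(\alpha)=\alpha+2\sum_{k=1}^t w_k .$$
We call the denoiser *weak* if $\tau\ge G_0/R_0$ and *strong* otherwise. The method imitates a splitting with penalty $\rho=\tau/\alpha$ in the weak case and $\rho=\tau\alpha$ in the strong case.

The $k$th denoiser call turns a pair $(x^\circ,p^\circ)$ into a pair $(u^k,r^k)$. Let $\bar u$ and $\bar r$ be the averages of the earlier $u^i$ and $r^i$ with weights $w_i$, taken to be zero when $k=1$. In the weak case, set
$$y=\bar u+\frac{x^\circ-\bar u}{w_k}+\frac{p^\circ}{\tau},\qquad u^k=\bar u+w_k(\mathsf D(y)-\bar u),\qquad r^k=\tau(y-\mathsf D(y)).\tag{2}$$
In the strong case, set
$$y=x^\circ+\frac1\tau\Big(\bar r+\frac{p^\circ-\bar r}{w_k}\Big),\qquad u^k=\mathsf D(y),\qquad r^k=\bar r+w_k\big(\tau(y-\mathsf D(y))-\bar r\big).\tag{3}$$

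**Algorithm 1 (Dilated splitting).**

1. **Input:** $x^0$, $t\ge1$, and $\alpha\ge1$.
2. Set $\Phi(x,p)=\frac\alpha2\big(\rho\|x-x^0\|^2+\|p\|^2/\rho\big)$.
3. For $k=0,1,\dots,t$:
   - *Denoising step (skipped for $k=0$).* Take any minimizer $(x^\circ,p^\circ)$ of $\Phi$ and compute $(u^k,r^k)$ by (2) or (3). Subtract $2w_k\langle x-u^k,p-r^k\rangle$ from $\Phi$.
   - *Data step.* Take any minimizer $(x^\circ,p^\circ)$ of the current $\Phi$. Set $z^k=\mathsf{prox}_{g/\rho}(x^\circ-p^\circ/\rho)$ and $q^k=p^\circ+\rho(z^k-x^\circ)$. Add $(w_k+w_{k+1})\langle x-z^k,p-q^k\rangle$ to $\Phi$.
4. **Output:** $\hat x=\sum_{k=0}^t(w_k+w_{k+1})z^k/N_t(\alpha)$.

The Hessian of $\Phi$ is a $2\times2$ matrix tensored with the identity, so each minimization costs $O(n)$ operations. The choice $\alpha=1$ gives a Peaceman–Rachford method.

Dilating a denoiser about the origin is known as denoiser scaling [13], and in general it changes the regularizer. Rule (2) dilates about the running average, which preserves the objective. Rule (3) does the same for the conjugate $h^*$.

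## IV. Convergence Analysis and Lower Bounds

We first bound the error of Algorithm 1 and then compare it with all other methods.

### A. Convergence of Dilated Splitting

**Assumption 1.** *The function $g$ is proper, closed, and convex, and $f$ has a minimizer $x^*$ with $\|x^*-x^0\|\le R_0$.*

In [1], $R_0$ bounds the distance to the zeros of $\mathsf G$. We measure the distance to a minimizer so that the problem class does not depend on $\tau$.

**Assumption 2.** *The function $h$ is convex and $G_0$-Lipschitz on $\mathbb R^n$.*

This is the global form of the subgradient bound in [1]. It covers total variation and the $\ell_1$-norm. Define
$$s=\max\Big\{\frac{\tau R_0}{G_0},\frac{G_0}{\tau R_0}\Big\},\qquad E_t(s)=\min_{\alpha>0}\frac{s+\alpha^2/s}{2N_t(\alpha)}.\tag{4}$$
On $(0,1]$ the ratio equals $(s/\alpha+\alpha/s)/(4t+2)$, which is nonincreasing there. Hence the minimum is attained at some $\alpha\ge1$.

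**Theorem 1.** *Run Algorithm 1 with $t\ge1$ denoiser calls under Assumptions 1–2, using a minimizer $\alpha\ge1$ of (4). Then*
$$f(\hat x)-f^*\le G_0R_0\,E_t(s)\le G_0R_0\,\frac{s+\sqrt{s^2+t^2}}{2t^2}.\tag{5}$$

The proof is in Appendix A. The bound stated in the introduction follows from $\sqrt{s^2+t^2}\le s+t$.

### B. A Lower Bound for All Methods

A *method* knows $g,x^0,\tau,G_0,R_0$. It evaluates $\mathsf D$ at $t$ adaptively chosen points and returns any vector $\hat x$. It may use randomness and unlimited computation, and its queries need not be bounded. This includes $t$ updates of BC-RED followed by any postprocessing that makes no further denoiser call. Define
$$\mathsf{Err}_t(\tau)=\sup_n\ \inf_{\text{methods}}\ \sup_{g,h}\ \mathbb E[f(\hat x)-f^*],$$
where $g,h$ range over the pairs satisfying Assumptions 1–2.

**Theorem 2.** *Let $t\ge1$, and let $j\ge0$ be the smallest integer with $\theta_{j+1}\ge\tau R_0/(G_0\sqrt t)$. Then*
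$$G_0R_0\,E_{t+j}(s)\le\mathsf{Err}_t(\tau)\le G_0R_0\,E_t(s).$$
*In particular,*
$$\mathsf{Err}_t(\tau)=G_0R_0\,E_t(s)\qquad\text{whenever }\ 0<\tau\le\sqrt t\,G_0/R_0 .$$
*The lower bound holds even if $x^0=0$ and $g$ is always the indicator of $V=\mathbb R^m\times\{0\}\subset\mathbb R^{2m}$.*

The proof is in Appendix B. This $g$ describes noiseless inpainting with half of the pixels observed. It can be replaced by the least-squares term $\frac L2\operatorname{dist}(x,V)^2$. The lower bound then decreases by at most $G_0^2/(2L)$, and the minimizers lie within distance $R_0+G_0/L$ of $x^0$.

**Corollary 1.** *Under Assumptions 1–2, the following hold for every $t\ge1$.*

*(a) For every $\tau>0$, up to absolute constants,*
$$\mathsf{Err}_t(\tau)\asymp\min\Big\{\frac{\tau R_0^2}{t^2},\frac{G_0R_0}{\sqrt t}\Big\}+\frac{G_0R_0}{t}+\min\Big\{\frac{G_0^2}{\tau t^2},G_0R_0\Big\}.$$

*(b) If each call may use any $\tau$ from a fixed finite set, the minimax error is still at least $G_0R_0/(2t+1)$.*

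By (5), a single denoiser with $s=o(t)$ attains the bound in (b) up to a factor $1+o(1)$.

## V. Numerical Illustration

The table evaluates the formulas for $G_0=R_0=1$ and $t=1000$. Its entries are worst-case bounds and not simulation results.

| $\tau$ | RED floor (Proposition 1) | Algorithm 1 with $\alpha=1$ | Right side of (5) |
|---|---|---|---|
| $10^{-3}$ | $250$ | $0.25$ | $1.2\times10^{-3}$ |
| $10^{-2}$ | $25$ | $2.5\times10^{-2}$ | $5.5\times10^{-4}$ |
| $1$ | $0.25$ | $5.0\times10^{-4}$ | $5.0\times10^{-4}$ |
| $10^{2}$ | $2.5\times10^{-3}$ | $2.5\times10^{-2}$ | $5.5\times10^{-4}$ |

Mistuning the denoiser by a factor of $100$ multiplies the undilated guarantee by about $50$. With dilation, the loss is about ten percent.

## VI. Conclusion and Future Work

For convex Lipschitz regularizers, we have found the dimension-free minimax error of recovery with a fixed proximal denoiser. The result is exact for $\tau\le\sqrt t\,G_0/R_0$ and correct up to constants for larger $\tau$, where the exact value remains open.

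The worst case is taken over all convex $g$, and the smooth hard instances need a large Lipschitz constant $L$ of $\nabla g$. Smaller $L$ can help: when $L\le\tau$, the accelerated proximal gradient method achieves $O(\tau R_0^2/t^2)$. The exact dependence on $L$ is a natural next question.

## Appendix

Appendices A and B prove the two theorems. Appendix C proves Corollary 1 and Proposition 1. Appendix D lists the standard facts that we use.

### A. Proof of Theorem 1

Write $N=N_t(\alpha)$ and $W_k=w_1+\dots+w_k$.

**(a) The quadratic $\Phi$ stays nonnegative.** This also shows that its minimizers exist. Suppose $\Phi\ge0$ before a step, and put
$$X=\sqrt\rho\,(x-x^\circ),\qquad Y=(p-p^\circ)/\sqrt\rho,\qquad Q_\kappa=\tfrac12\|X\|^2+\tfrac12\|Y\|^2+\kappa\langle X,Y\rangle .$$
Let $\kappa=w_k/\alpha\in[0,1]$. The coefficient of $\langle x,p\rangle$ in $\Phi$ is $w_k$ before denoising step $k$ and $-w_k$ before data step $k$. Expanding at the minimizer gives $\Phi\ge\alpha Q_\kappa$ and $\Phi\ge\alpha Q_{-\kappa}$, respectively.

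Rule (3) gives $r^k-p^\circ=-\kappa\rho(u^k-x^\circ)$. With $\Delta=\sqrt\rho\,(u^k-x^\circ)$, the updated $\Phi/\alpha$ is therefore at least
$$Q_\kappa-2\kappa\langle X-\Delta,Y+\kappa\Delta\rangle=\tfrac{1-\kappa^2}2\|X\|^2+\tfrac12\|Y-\kappa X+2\kappa\Delta\|^2\ge0 .$$
Rule (2) gives $u^k-x^\circ=-(\kappa/\rho)(r^k-p^\circ)$. The same identity applies with $X$ and $Y$ exchanged and $\Delta=(r^k-p^\circ)/\sqrt\rho$.

For the data step, let $\kappa'=w_{k+1}/\alpha\le1$ and $\Delta=\sqrt\rho\,(z^k-x^\circ)$. We have $Q_{-\kappa}\ge\frac{1+\kappa}4\|X-Y\|^2$ and $\langle X-\Delta,Y-\Delta\rangle\ge-\frac14\|X-Y\|^2$. Hence the updated $\Phi/\alpha$ is at least
$$Q_{-\kappa}+(\kappa+\kappa')\langle X-\Delta,Y-\Delta\rangle\ge\tfrac{1-\kappa'}4\|X-Y\|^2\ge0 .$$

**(b) An averaging inequality.** This step is the online-to-batch argument of Defazio et al. [14], applied to proximal steps. Since $w_k\ge1$ and $w_k^2-w_k\le w_{k-1}^2$, we have $w_k\le w_k^2\le W_k$ for $1\le k\le t$.

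Consider the weak case, and let $\bar u^k=\sum_{i\le k}w_iu^i/W_k$ and $\bar u^0=0$. By (2), $r^k\in\partial h(\tilde u^k)$, where $\tilde u^k=\bar u^{k-1}+(u^k-\bar u^{k-1})/w_k$. Moreover, $W_k\bar u^k=(W_k-w_k^2)\bar u^{k-1}+w_k^2\tilde u^k$. Convexity and the subgradient inequality give, for every $x$,
$$W_kh(\bar u^k)\le(W_k-w_k^2)h(\bar u^{k-1})+w_k^2h(\tilde u^k),$$
$$w_k^2h(\tilde u^k)\le(w_k^2-w_k)h(\bar u^{k-1})+w_kh(x)+w_k\langle r^k,u^k-x\rangle .$$
Adding and telescoping yields $W_t(h(\bar u^t)-h(x))\le\sum_kw_k\langle r^k,u^k-x\rangle$. Since $h(\bar u^t)-\langle p,\bar u^t\rangle\ge-h^*(p)$, we obtain
$$\sum_{k=1}^tw_k\langle u^k-x,r^k-p\rangle\ge-W_t\big(h(x)+h^*(p)-\langle x,p\rangle\big)\tag{6}$$
for all $x$ and all $p\in\operatorname{dom}h^*$.

In the strong case, (3) gives $u^k\in\partial h^*\big(\bar r^{k-1}+(r^k-\bar r^{k-1})/w_k\big)$. The same argument applied to $h^*$ proves (6), which is symmetric in $h$ and $h^*$.

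**(c) The error bound.** Choose $p\in\partial h(\hat x)$, so that $\|p\|\le G_0$. Put
$$F=h(x^*)+h^*(p)-\langle x^*,p\rangle=h(x^*)-h(\hat x)+\langle p,\hat x-x^*\rangle\ge0 .$$
Evaluate the final $\Phi\ge0$ at $(x^*,p)$. Using (6), $2W_t\le N$, $-q^k\in\partial g(z^k)$, and convexity of $g$, we get
$$\begin{aligned}\frac\alpha2\Big(\rho R_0^2+\frac{G_0^2}\rho\Big)&\ge2\sum_{k=1}^tw_k\langle u^k-x^*,r^k-p\rangle+\sum_{k=0}^t(w_k+w_{k+1})\langle z^k-x^*,p-q^k\rangle\\&\ge-NF+N\big(g(\hat x)-g(x^*)+\langle p,\hat x-x^*\rangle\big)\\&=N\big(f(\hat x)-f^*\big).\end{aligned}$$
In both cases the left side equals $G_0R_0(s+\alpha^2/s)/2$. This proves the first inequality in (5).

**(d) The closed form.** For $0<\alpha\le t/2$, we have $N_t(\alpha)\ge2\int_0^t\min\{r/2,\alpha\}\,dr=2\alpha(t-\alpha)$. The number $\bar\varepsilon=(s+\sqrt{s^2+t^2})/(2t^2)$ solves $t^2\bar\varepsilon^2=s\bar\varepsilon+\frac14$. For $\alpha=s/(2t\bar\varepsilon)\le t/2$, this equation reads $s+\alpha^2/s=4\bar\varepsilon\alpha(t-\alpha)$. Hence $E_t(s)\le\bar\varepsilon$. ∎

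### B. Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, translate and rescale so that $x^0=0$ and $G_0=R_0=1$. Then $\tau=s$ in the weak case and $\tau=1/s$ in the strong case.

Hiding affine pieces by a random rotation is classical [15], [10], and a wall against large queries is used in [16]. What is specific here is the choice of pieces and the use of one function and its conjugate for the two cases.

**(a) Coefficients.** Let $T=t+j$ and $\varepsilon=E_T(s)$. Let $\alpha\ge1$ attain this minimum, and put $w_k=\min\{\theta_k,\alpha\}$ for $k\le T$. The convex function $s+\alpha^2/s-2\varepsilon N_T(\alpha)$ attains its minimum value zero at this $\alpha$. Hence there are $\pi_k\in[0,1]$, with $\pi_k=0$ if $\theta_k<\alpha$ and $\pi_k=1$ if $\theta_k>\alpha$, such that
$$\frac\alpha s=\varepsilon\Big(1+2\sum_{k=1}^T\pi_k\Big),\qquad s=\varepsilon\Big(\alpha+\sum_{k=1}^Tw_k(4-2\pi_k)\Big).\tag{7}$$
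The first identity is stationarity. The second follows from it, the zero minimum value, and $\pi_k\alpha=\pi_kw_k$.

Set $\beta_{T+1}=0$, and define $\beta_k\ge0$ backwards by
$$\beta_k-\beta_{k+1}=\frac{\beta_k+(1-\pi_k)\varepsilon}{2w_k}.\tag{8}$$
Then $\beta_k$ is nonincreasing, $\beta_k=0$ if $\theta_k>\alpha$, and $\beta_k\le\varepsilon$ if $\theta_k=\alpha$. Put $B_k=\beta_k+\varepsilon$, and define nonnegative numbers by
$$\sigma_k^2=\frac{sB_k}{2w_k},\quad\nu_k^2=\frac{s\pi_k\varepsilon}{2w_k}\quad(k\le T),\qquad\sigma_{T+1}^2=\frac{s\varepsilon}\alpha,\quad\nu_{T+1}=0 .$$
We claim that
$$\beta_k-\beta_{k+1}=\frac{\sigma_k^2-\nu_k^2}s\quad(k\le T),\qquad\sigma_{T+1}^2+4\sum_{k=1}^T\nu_k^2=1,\qquad\sum_{k=1}^{T+1}\frac{B_k^2}{\sigma_k^2}=1.\tag{9}$$
The first identity is (8), and the second is the first identity in (7).

For the third, note that $W_k=w_k^2$ when $\theta_k\le\alpha$, while $\beta_k=\beta_{k+1}$ otherwise. Summation by parts and (8) give
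$$\sum_{k=1}^Tw_k\beta_k=\sum_{k=1}^Tw_k^2(\beta_k-\beta_{k+1})=\frac12\sum_{k=1}^Tw_k\big(\beta_k+(1-\pi_k)\varepsilon\big).$$
Thus $\sum_kw_k\beta_k=\varepsilon\sum_kw_k(1-\pi_k)$, and (7) yields
$$\sum_{k=1}^{T+1}\frac{B_k^2}{\sigma_k^2}=\frac1s\Big(\alpha\varepsilon+2\sum_{k=1}^Tw_kB_k\Big)=1.\tag{10}$$

**(b) A further bound in the weak case.** We show that, when $\tau=s$,
$$\sigma_k^2+4\sum_{i\le k}\nu_i^2\le1\qquad(j<k\le T+1).\tag{11}$$
The case $k=T+1$ is in (9). If $k\le T$ and $\theta_k\ge\alpha$, then $B_k\le2\varepsilon$, so $\sigma_k\le\sigma_{T+1}$ and (9) applies again.

Otherwise $\nu_1=\dots=\nu_k=0$ and $\sigma_k\le\sigma_{j+1}$. It remains to prove $\sigma_{j+1}\le1$ when $\theta_{j+1}<\alpha$. Let $l\le T$ be the last index with $\theta_l<\alpha$, and let $C=B_{j+1}(\theta_{j+1}-\frac12)$. For $k\le l$, (8) gives
$$B_k(\theta_k-\tfrac12)=B_{k+1}\theta_k\le B_{k+1}(\theta_{k+1}-\tfrac12).$$
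Hence $w_kB_k\ge C$ for $j<k\le l$. Also $C\le B_{l+1}\theta_l\le2\varepsilon\alpha$, so $w_kB_k\ge C/2$ for $l<k\le T$. Now (10) implies $C\le s/t$. By the choice of $j$,
$$\sigma_{j+1}^2=\frac{sC}{\theta_{j+1}(2\theta_{j+1}-1)}\le\frac{s^2}{t\,\theta_{j+1}^2}\le1 .$$

Discard the first $j$ indices and renumber the others $1,\dots,t+1$. The first identity in (9) and the bound (11) persist, and the two sums in (9) are now at most one. In the strong case $j=0$, and (11) is not needed.

**(c) The hard function.** Let $e_1,\dots,e_{t+1},d_1,\dots,d_t$ be orthonormal vectors, placed as follows.

- In the weak case, every $e_k$ lies in $V$ and every $d_k$ lies in $V^\perp$.
- In the strong case, $e_1,\dots,e_t$ lie in $V^\perp$, while $e_{t+1}$ and every $d_k$ lie in $V$.

Fix $\delta\in(0,\frac12)$. For $k\le t+1$, define
$$v_k=\sigma_ke_k+\nu_kd_k+2\sum_{i<k}\nu_id_i,\qquad\ell_k(x)=\beta_k+(t+1-k)\delta+(1-\delta)\langle v_k,x\rangle,$$
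where the term $\nu_{t+1}d_{t+1}$ is absent. For $i<k<l$, direct computation gives
$$\langle v_l-v_k,v_i\rangle=0,\qquad\langle v_l-v_k,v_k\rangle=\nu_k^2-\sigma_k^2.\tag{12}$$

The vector $\xi=-(1-\delta)\sum_k(B_k/\sigma_k)e_k$ has norm at most $1-\delta$. The number $\varepsilon_\delta=-\max_k\ell_k(\xi)$ does not depend on the orthonormal vectors, and $\varepsilon_\delta\to\varepsilon$ as $\delta\to0$.

Define the convex radial wall
$$\chi(x)=-\varepsilon_\delta+\begin{cases}(\|x\|-1+\delta)_+&\text{in the weak case},\\[2pt]\big(\delta/(1-\|x\|)-1\big)_+&\text{in the strong case},\end{cases}$$
with $\chi(x)=+\infty$ for $\|x\|\ge1$ in the strong case. Put
$$\psi_k=\max\{\chi,\ell_1,\dots,\ell_k\},\qquad\psi=\psi_{t+1}.$$
Then $\min\psi=\psi(\xi)=-\varepsilon_\delta$. We take $h=\psi$ in the weak case and $h=\psi^*$ in the strong case, with $g$ the indicator of $V$.

**(d) The assumptions hold, and accuracy requires $e_{t+1}$.** In the weak case, $h$ is $1$-Lipschitz by (11). Since $\xi\in V$, we have $f^*=-\varepsilon_\delta$, and all minimizers lie in the unit ball. For $x\in V$, we have $h(x)\ge\ell_{t+1}(x)\ge-|\langle e_{t+1},x\rangle|$.

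In the strong case, $h$ is $1$-Lipschitz because $\operatorname{dom}\psi$ lies in the unit ball. It is coercive because $\psi$ is bounded on the ball of radius $\frac12$. Any minimizer $x^*$ of $h$ on $V$ has a subgradient $p\in V^\perp$. Then $x^*\in\partial\psi(p)$, so
$$x^*=(1-\delta)\sum_i\lambda_iv_i+cp,\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le1,\quad c\ge0.\tag{13}$$
The projection of each $v_i$ onto $V$ has norm at most $\|v_{t+1}\|\le1$. Projecting (13) onto $V$ therefore gives $\|x^*\|\le1$. Since $v_{t+1}\in V$ and $\psi\ge\ell_{t+1}$, we have $f^*\le h((1-\delta)v_{t+1})\le0$. For $x\in V$,
$$h(x)\ge\langle\xi,x\rangle-\psi(\xi)\ge\varepsilon_\delta-|\langle e_{t+1},x\rangle| .$$

In both cases, for all $x$,
$$f(x)-f^*\ge\varepsilon_\delta-|\langle e_{t+1},x\rangle|.\tag{14}$$
Moreover, $h(x)\ge\frac12\|x\|-C'$, where $C'$ depends neither on $m$ nor on the orthonormal vectors. Hence $f(x)-f^*\ge\varepsilon_\delta$ whenever $\|x\|>M$, for a constant $M$ with the same independence.

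**(e) Each call reveals at most one piece.** In the strong case, Moreau's identity gives $\mathsf D(y)=y-s\,\mathsf{prox}_{\psi/s}(y/s)$. In both cases, therefore, a denoiser call is equivalent to a call to $\mathsf{prox}_{\psi/s}$.

Fix $\eta\ge s$ and $k\le t$. We claim that
$$\mathsf{prox}_{\psi/\eta}(y)=\mathsf{prox}_{\psi_k/\eta}(y)\quad\text{if }\ |\langle v_l-v_k,y\rangle|\le\delta\ \text{ for all }l>k.\tag{15}$$
Let $z=\mathsf{prox}_{\psi_k/\eta}(y)$. Its optimality condition reads
$$(\eta+c)z=\eta y-(1-\delta)\sum_{i\le k}\lambda_iv_i,\qquad c\ge0,\quad0\le\lambda_i\le1 .$$
By (12) and (9), for $l>k$,
$$\langle v_l-v_k,z\rangle\le\delta+\frac{\sigma_k^2-\nu_k^2}\eta\le\delta+\beta_k-\beta_{k+1}.$$
Thus $\ell_l(z)\le\ell_k(z)$, and so $\psi(z)=\psi_k(z)$. Since $\psi\ge\psi_k$ everywhere, $z$ also solves the proximal problem for $\psi$. This proves (15).

Large queries reveal nothing. As $\|y\|\to\infty$, the norm of $\mathsf{prox}_{\chi/\eta}(y)$ tends to $\infty$ in the weak case and to $1$ in the strong case. At that point $\chi$ eventually exceeds every $\ell_i$; in the weak case this uses $\|\nabla\ell_i\|\le1-\delta$. After enlarging $M$, both sides of (15) thus equal $\mathsf{prox}_{\chi/\eta}(y)$ for all $\|y\|>M$.

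**(f) Randomization.** Draw the orthonormal vectors uniformly within $V$ and $V^\perp$, independently of the method's random seed. Consider an auxiliary run in which the $k$th query $y^k$ to $\mathsf{prox}_{\psi/\eta}$ is answered using $\psi_k$. Then $y^k$ depends only on the seed and on $e_i,d_i$ with $i<k$. The output depends only on the seed and on $e_i,d_i$ with $i\le t$.

Conditionally on these data, each remaining orthonormal vector is uniform on the unit sphere of a subspace of dimension at least $m-t$. Its inner product with a known vector of norm at most $M$ has second moment at most $M^2/(m-t)$. Chebyshev's inequality and a union bound show that the following both hold with probability $1-o(1)$ as $m\to\infty$, uniformly over methods:

- Every query $y^k$ of norm at most $M$ satisfies the condition in (15).
- Either $\|\hat x\|>M$ or $|\langle e_{t+1},\hat x\rangle|\le\delta$.

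On this event the auxiliary and true runs coincide by (e), and the error is at least $\varepsilon_\delta-\delta$ by (d). The error is always nonnegative. Hence some fixed choice of vectors gives expected error at least $(1-o(1))(\varepsilon_\delta-\delta)$. Letting $m\to\infty$ and then $\delta\to0$ proves the theorem. ∎

**Remark (least squares).** Let $f_L=\frac L2\operatorname{dist}(\cdot,V)^2+h$, and let $P$ be the projection onto $V$. Then $h(Px)\le f_L(x)+1/(2L)$ and $\min f_L\le f^*$. A method for $f_L$ followed by $P$ is thus a method for $f$, with error larger by at most $1/(2L)$.

In the weak case the minimizers are unchanged. In the strong case, (13) holds with $p=-L(x^*-Px^*)$, which gives $\|Px^*\|\le1$ and $\|x^*-Px^*\|\le1/L$.

### C. Proofs of Corollary 1 and Proposition 1

For the corollary we keep the normalization $x^0=0$ and $G_0=R_0=1$.

**(a) Corollary 1(a) for $\tau\le t^{3/2}$.** We have $s+\alpha^2/s\ge\max\{s,2\alpha\}$ and $N_t(\alpha)\le\min\{(2t+1)\alpha,\ \alpha+2t^2\}$. Together with (5) and the choice $\alpha=s$, these give
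$$\max\Big\{\frac1{2t+1},\frac s{s+4t^2}\Big\}\le E_t(s)\le\min\Big\{1,\frac1{2t}+\frac s{t^2}\Big\}.$$
Since $j\le2t$ in this range, Theorem 2 gives the claim.

**(b) Corollary 1(a) for $\tau>t^{3/2}$.** Steps (e) and (f) of Appendix B allow any $\eta\ge s$. The weak instance for $s=t^{3/2}$ therefore gives a lower bound of order $1/\sqrt t$.

For the upper bound we use regularized dual averaging [17]. Define
$$F_0=\tfrac{\sqrt t}2\|\cdot\|^2,\quad z^k=\arg\min(F_{k-1}+g),\quad p^k=\nabla h_\tau(z^k),\quad F_k=F_{k-1}+g+\langle p^k,\cdot\rangle .$$
Strong convexity and $\|p^k\|\le1$ give
$$\min F_k\ge\min F_{k-1}+g(z^k)+\langle p^k,z^k\rangle-\frac1{2\sqrt t}.$$
Sum over $k$ and use $\min F_t\le F_t(x^*)$. The average $\bar z$ of the $z^k$ then satisfies $(g+h_\tau)(\bar z)-(g+h_\tau)(x^*)\le1/\sqrt t$. Hence $f(\bar z)-f^*\le1/\sqrt t+1/(2\tau)\le2/\sqrt t$.

**(c) Corollary 1(b).** Take the weak instance with $s=1$. Then $j=0$, $\alpha=1$, and $\varepsilon=1/(2t+1)$. Equation (7) forces every $\pi_k=1$, so $\sigma_k=\nu_k$ for $k\le t$. The proof of (15) now works for every $\eta>0$. Choose $M$ large enough for all strengths in the finite set and repeat step (f) of Appendix B. ∎

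**(d) Proposition 1.** Let $z=\mathsf D(x)$ and $p=\tau(x-z)=-\nabla g(x)\in\partial h(z)$. Adding the supporting affine functions of $g$ at $x$ and of $h$ at $z$ gives
$$\inf f\ge g(x)+h(z)+\|p\|^2/\tau .$$
Lipschitz continuity gives $f(x)\le g(x)+h(z)+G_0\|p\|/\tau$. The gap is thus at most $(G_0\|p\|-\|p\|^2)/\tau\le G_0^2/(4\tau)$. Equality holds on $\mathbb R$ for $g(x)=-G_0x/2$ and $h(x)=G_0|x|$, at the zero $x=G_0/(2\tau)$. ∎

### D. Background Material

Nesterov's sequence satisfies $\theta_k^2-\theta_k=\theta_{k-1}^2$. For $k\ge1$, it follows that $\sum_{i\le k}\theta_i=\theta_k^2$, $\theta_{k+1}\ge\theta_k+\frac12$, and $(k+1)/2\le\theta_k\le k$.

The following facts about a proper, closed, convex $h$ can be found in [18].

- We have $p\in\partial h(x)$ if and only if $x\in\partial h^*(p)$.
- Moreau's identity states that $y=\mathsf{prox}_{sh}(y)+s\,\mathsf{prox}_{h^*/s}(y/s)$ for $s>0$.
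- The envelope $h_\tau(y)=\min_x\{h(x)+\frac\tau2\|x-y\|^2\}$ is convex, with gradient $\tau(y-\mathsf D(y))\in\partial h(\mathsf D(y))$.
- If $h$ is $G_0$-Lipschitz, then $0\le h-h_\tau\le G_0^2/(2\tau)$.

## References

[1] Y. Sun, J. Liu, and U. S. Kamilov, "Block coordinate regularization by denoising," arXiv:1905.05113, 2019.

[2] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *IEEE GlobalSIP*, 2013.

[3] Y. Romano, M. Elad, and P. Milanfar, "The little engine that could: Regularization by denoising (RED)," *SIAM J. Imaging Sci.*, 2017.

[4] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, 2005.

[5] A. Alacaoglu, Q. Tran-Dinh, O. Fercoq, and V. Cevher, "Smooth primal-dual coordinate descent algorithms for nonsmooth convex optimization," arXiv:1711.03439, 2017.

[6] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, 2011.

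[7] B. He and X. Yuan, "On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method," *SIAM J. Numer. Anal.*, 2012.

[8] T. Lin, C. Jin, and M. I. Jordan, "Near-optimal algorithms for minimax optimization," *COLT*, 2020.

[9] D. Kovalev and A. Gasnikov, "The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization," *NeurIPS*, 2022.

[10] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," arXiv:1605.08003, 2016.

[11] U. Jang, S. Das Gupta, and E. K. Ryu, "Computer-assisted design of accelerated composite optimization methods: OptISTA," arXiv preprint, 2023.

[12] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, 1992.

[13] X. Xu, J. Liu, Y. Sun, B. Wohlberg, and U. S. Kamilov, "Boosting the performance of plug-and-play priors via denoiser scaling," *Asilomar Conf. Signals, Systems, and Computers*, 2020.

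[14] A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, and A. Cutkosky, "The road less scheduled," *NeurIPS*, 2024.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," *NeurIPS*, 2019.

[17] L. Xiao, "Dual averaging methods for regularized stochastic learning and online optimization," *J. Mach. Learn. Res.*, 2010.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
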